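\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal allocation in large platform trials when future arms are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a platform trial, patients must be allocated before it is known which experimental arms will join later. We study allocation rules that learn of each arm, and of its exit time, only when it enters. The number of arms is arbitrary, and the analysis adjusts for period, with or without non-concurrent controls. The criterion is the largest variance of the treatment-control comparisons. Outcomes have a common variance and sample sizes are treated as continuous.

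We solve the problem in the limit of large platforms, where even the shortest recruitment window contains many times the number of patients available per arm at the busiest time. In this limit, the best worst-case ratio to the design chosen in hindsight is exactly an explicit constant $\kappa\approx2.36$. More generally, given finitely many scenarios for the peak density of arms, each with its own variance target, a linear program determines how closely one rule can meet all targets and supplies that rule. The limiting ratio falls to $2-1/R$ if the peak density is known to within a factor $R\le e$, and to $1$ if all arms end together. For platforms of any size, an explicit rule achieves a ratio below $5.89$. In contrast, the ratio is unbounded for equal allocation, for the square root of $k$ rule and, with concurrent controls, for re-optimisation at every entry.
\end{abstract}

\section{Introduction}

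A platform trial evaluates a changing set of experimental treatments against one control \cite{woodcock}. It can accept treatments that did not exist when the protocol was written. This flexibility creates a design problem, because the best use of today's patients depends on which arms will compete for tomorrow's.

As arms come and go, the allocation ratios change, and a drift in the patient population can bias unadjusted comparisons. A standard remedy is to include a period effect in the analysis. If the drift is additive and the same in all arms, this also allows non-concurrent controls to be used without bias \cite{ncc}.

In this paper, we ask how to allocate patients for such an analysis when future arms are unknown, and how much precision this lack of knowledge must cost.

For $k$ treatments that start and finish together, Dunnett \cite{dunnett} gave the allocation $1:\dots:1:\sqrt k$. Bennett and Mander \cite{bennett} and Pan et al.\ \cite{pan} optimised the allocation when arms are added, for analyses without period adjustment. Our starting point is the work of Bofill Roig et al.\ \cite{source}, who minimised the largest variance of period-adjusted estimators for two experimental arms. They pointed out that entry and exit times are often unknown at the outset, and that their design does not need them in advance. Allocation is $1:1$ while the first arm is alone, and the rest can be computed when the second arm arrives. This property already fails with three arms (Section \ref{sec:ex}). Freitag et al.\ \cite{freitag} compared several rules for platforms with many arms by simulation. We are not aware of an earlier optimality result for platforms with unknown future arms.

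The closest mathematical results concern the scheduling of jobs with release times and deadlines. Feasibility is governed by the interval with the highest density of work \cite{horn,yds}. When jobs are revealed over time and each must be completed, the peak speed can be kept within a factor $e$ of the optimum, and $e$ is best possible \cite{bkp,devanur}. If controls cost nothing, rescaling those algorithms to constant speed would give the factor $e$ in our problem. Here, however, the recruitment rate is fixed and the amount that each arm should receive is unknown, and the optimal constant turns out to be smaller. Recent optimality results for water-filling \cite{banerjee} concern the opposite information structure, in which the recipients are known and the resources are revealed over time.

Our main result, Theorem \ref{thm:scen}, characterises the attainable variance guarantees, as a function of the peak density of arms, when recruitment windows are long and exit times are announced on entry. From it and the construction behind it, we obtain in Theorem \ref{thm:kappa} the exact worst-case cost of not knowing the future in the large-platform limit. The variance is multiplied by
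\begin{equation}\label{eq:kappa}
\kappa=\inf\Big\{\sum_{l\ge0}\xi_{l+1}e^{-\xi_l}:\ 0=\xi_0<\xi_1<\cdots,\ \xi_l\to\infty\Big\}.
\end{equation}
This minimisation problem is known from the search for an exponentially distributed target on a half-line \cite{bz}. Numerically, $\kappa\approx2.3645$. We use only the bound $\kappa<2.365$, which follows from the sequence $0,\,0.75,\,2.1,\,3.9,\,6,\,8,\,10,\dots$

Section \ref{sec:not} defines the model and the criterion. Section \ref{sec:queue} constructs a family of allocation rules, and Section \ref{sec:opt} derives the optimality results for three levels of prior knowledge. Section \ref{sec:ex} gives examples and a comparison with standard rules. Section \ref{sec:disc} discusses the limitations.

\section{Trial designs, allocation rules and optimality criterion}\label{sec:not}

We measure time $t\ge0$ by the number of patients recruited so far. As in \cite{source}, sample sizes are real numbers. Experimental arm $i=1,\dots,K$ is open during its \emph{window} $W_i=[a_i,d_i)$, with $a_1\le\dots\le a_K$. The control, $i=0$, is always open. We call the family of windows the \emph{schedule}.

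A \emph{design} specifies allocation proportions $p_i(t)\ge0$ with $\sum_{i=0}^Kp_i(t)=1$ and $p_i(t)=0$ when arm $i$ is closed. They are right-continuous step functions with finitely many steps. A new \emph{period} starts whenever an arm enters or leaves or the proportions change. Arm $i$ receives $N_i=\int p_i(t)\,dt$ patients.

The sample means of the arm-by-period cells are independent. A cell with $n$ patients on arm $i$ in period $s$ has mean $\theta_i+\beta_s$ and variance $\sigma^2/n$, where $\theta_0=0$. We consider two analyses. The first uses concurrent controls only and combines the period-wise differences from control with inverse-variance weights. It gives
\begin{equation}\label{eq:var}
\Var(\hat\theta_i)=\frac{\sigma^2}{\int g(p_i(t),p_0(t))\,dt},\qquad
g(u,v)=\frac{uv}{u+v}=\min_{\alpha}\{\alpha^2u+(1-\alpha)^2v\}.
\end{equation}
We call the integral the \emph{information} of arm $i$. The last expression shows that $g$ is non-decreasing, homogeneous of degree one and superadditive, and that $g(u,v)\le u$.

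The second analysis fits the additive model by least squares to all data collected before $d_i$, including non-concurrent controls. By the Gauss--Markov theorem, its variance is at most \eqref{eq:var}. An effect that cannot be estimated has infinite variance. We prove upper bounds for \eqref{eq:var} and lower bounds for all linear unbiased estimators, so the results hold for both analyses unless stated otherwise.

Following \cite{source}, the criterion is $V=\max_i\Var(\hat\theta_i)$. Let $V^*$ be its infimum over all designs for the given schedule and analysis. This is the optimum in hindsight. A \emph{rule} assigns a design to every schedule in such a way that the proportions at time $t$ depend only on the windows of the arms with $a_i\le t$. In particular, a rule does not know $K$.

For an interval $I$ of length $|I|$, let $n(I)$ be the number of arms with $W_i\subseteq I$. For $b\ge0$, define
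\[
\rho^{(b)}=\max_{I:\,n(I)\ge1}\frac{n(I)+b}{|I|},\qquad \rho=\rho^{(0)},\qquad w=\min_i|W_i| .
\]
We call $\rho$ the \emph{load} of the schedule, so that $1/\rho$ is the number of patients available per arm in the busiest interval. We call $w\rho$ its \emph{size}. The size is always at least $1$, and a multi-arm trial with $K$ treatments has size $K$. The large-platform limit is the limit in which the size tends to infinity. Note that $\rho^{(b)}\le\rho+b/w$.

\begin{lemma}\label{lem:low}
For every design, $\Var(\hat\theta_i)\ge\sigma^2/N_i$, and $V\ge\sigma^2(1+\sqrt{n(I)})^2/|I|$ whenever $n(I)\ge1$. Consequently $V^*\ge\sigma^2\rho$, and on schedules of size at least $m$,
\begin{equation}\label{eq:bench}
\sigma^2\rho^{(b)}\le\Big(1+\frac{(b-3)_+}{m}\Big)V^* .
\end{equation}
\end{lemma}

\begin{proof}
Write $\hat\theta_i$ as a linear combination of cell means. By unbiasedness, the coefficients sum to $1$ over arm $i$, to $0$ over each other experimental arm, and to $0$ over each period. By the Cauchy--Schwarz inequality, a set of cells with $n$ patients and coefficient sum $\pm1$ contributes at least $\sigma^2/n$ to the variance. This proves the first claim.

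Shrink $I$ without changing $n(I)$ so that it is a union of periods. Suppose the arms with windows in $I$ have $y$ patients in total, and choose one of them with $N_i\le y/n(I)$. The coefficients of $\hat\theta_i$ sum to $1$ over these arms, and hence to $-1$ over the remaining cells in $I$. Therefore
\[
\frac{\Var(\hat\theta_i)}{\sigma^2}\ge\frac{n(I)}{y}+\frac1{|I|-y}\ge\frac{(1+\sqrt{n(I)})^2}{|I|}\ge\frac{n(I)+3}{|I|}.
\]
Thus $V^*\ge\sigma^2\rho^{(3)}\ge\sigma^2\rho$. Finally, $\rho^{(b)}\le\rho^{(3)}+(b-3)_+/w$ and $1/w\le\rho/m$.
\end{proof}

\section{Allocation by rolling multi-arm trials}\label{sec:queue}

Our rules divide the patients among several \emph{queues}. Each queue is a multi-arm trial with $b$ experimental slots whose occupants change over time. A fast queue gives a small number of patients to every arm, even when the platform is crowded. A slow queue gives additional patients when it is quiet. The queues serve only to compute the randomisation probabilities and play no part in the analysis.

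Fix an integer $b\ge1$ and put $\gamma_b=(1+b^{-1/2})^2$. Let $n_t(I)$ count the arms with $W_i\subseteq I$ and $a_i\le t$. The \emph{current load} is
\[
\lambda(t)=\max\Big\{\frac{n_t(I)+b}{|I|}:\ I=[a_i,d_j)\ni t,\ \ a_j\le t,\ \ n_t(I)\ge1\Big\},
\]
with $\lambda(t)=0$ if no arm is open. It is known at time $t$, is right-continuous, and changes only at entries and exits. Write $\lambda_i=\max_{t\in W_i}\lambda(t)$, so that $0<\lambda_i\le\rho^{(b)}$.

A \emph{ladder} $x$ is a strictly decreasing sequence $x_0>x_1>\cdots$ with $x_0>0$ that either ends at $0$, or is infinite, positive and summable. It defines a speed and a clock,
\[
f_x(\lambda)=\sum_lx_l\,\mathbf 1\{x_{l+1}<\lambda\le x_0\},\qquad H(t)=\int_0^tf_x(\lambda(u))\,du .
\]
The clock gains speed $x_l$ when the current load passes $x_{l+1}$, and it stops while the load exceeds $x_0$. Adding capacity at thresholds is the doubling method of online computation \cite{doubling}. Serving the earliest deadline first, at a speed set by the observed density, is the approach of \cite{bkp,devanur}.

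The queue with ladder $x$ operates as follows.
\begin{enumerate}
\item Arm $i$ is \emph{waiting} at time $t\in W_i$ if this queue has not admitted it before $t$ and $\lambda\le x_0$ throughout $[a_i,t]$.
\item A \emph{tick} is a time at which $H(t)$ is an integer and $f_x(\lambda(t))>0$. At each tick, the queue admits the waiting arm with the earliest exit, if there is one. Ties are broken by index.
\item An admitted arm holds a slot until the clock has advanced by $b$, or until the arm exits. Thus at most $b$ slots are occupied at once.
\item The queue randomises its patients in the ratio $1:\dots:1:\sqrt b$ to the slots and the control. Empty slots go to control.
\end{enumerate}
While an arm is open, $\lambda\le x_0$ is equivalent to $f_x(\lambda)>0$. The queue therefore depends on its ladder only through its clock.

\begin{lemma}\label{lem:queue}
Every arm $j$ with $\lambda_j\le x_0$ is admitted at a clock value of at most $H(d_j)-b$.
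\end{lemma}

\begin{proof}
Put $T=d_j$ and call an arm \emph{urgent} if it exits no later than $T$. Let $s\le a_j$ be the earliest entry time such that some urgent arm is waiting at every time in $[s,a_j]$. It exists because arm $j$ is waiting at $a_j$. Put $I=[s,T)$.

An arm that is waiting has been waiting ever since its entry. By the minimality of $s$, every urgent arm waiting at a time $t\ge s$ therefore has its window in $I$. In particular, an urgent arm enters at $s$. Also, at every $t\in I$ some urgent arm is open and $\lambda(t)\le x_0$.

We first show that
\begin{equation}\label{eq:clock}
H(T)-H(s)\ge n(I)+b .
\end{equation}
For $t\in I$, let $u(t)$ be the maximum of $\{n_t([a,T))+b\}/(T-a)$ over entry times $a\in[s,t]$ with $n_t([a,T))\ge1$. This function is positive and non-decreasing. Replace $T$ by the latest exit among the urgent arms that have entered by $t$. The resulting interval still contains $t$, has the same count $n_t$ and is no longer than before. Hence $u(t)\le\lambda(t)\le x_0$.

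Partition the arms with windows in $I$ into the groups $G_l=\{i:x_{l+1}<u(a_i)\le x_l\}$. If $G_l$ is non-empty, with first entry time $a$ and last entry time $a'$, then
\[
|G_l|+b\le n_{a'}([a,T))+b\le u(a')(T-a)\le x_l(T-a).
\]
On $[a,T)$ we have $\lambda\ge u>x_{l+1}$. The $l$th term of $f_x$ thus contributes at least $|G_l|+b$ to $H(T)-H(s)$. Summing over the non-empty groups proves \eqref{eq:clock}.

By \eqref{eq:clock}, the interval $[H(s),H(T)-b]$ contains at least $n(I)$ integers. For each of them, the last time at which the clock shows that value is a tick in $I$. Suppose the lemma fails. Then an urgent arm is waiting at each of these ticks: up to $a_j$ by the choice of $s$, and afterwards arm $j$ itself. Each tick therefore admits a different arm, other than $j$, with its window in $I$. There are only $n(I)-1$ such arms, a contradiction.
\end{proof}

Now take a countable family of ladders with weights $\nu_x\ge0$ such that
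\begin{equation}\label{eq:cap}
\sum_x\nu_xf_x(\lambda)\le1\qquad\text{for all }\lambda .
\end{equation}
At time $t$, give queue $x$ the proportion $\nu_xf_x(\lambda(t))$ of the patients, and give any remainder to control. We require that on each schedule the family has only finitely many distinct clocks, which is automatic for a finite family. The resulting design then has finitely many periods, so this defines a rule.

\begin{proposition}\label{prop:mix}
Under this rule, every arm $i$ has information at least $\gamma_b^{-1}\sum_{x:\,x_0\ge\lambda_i}\nu_x$.
\end{proposition}

\begin{proof}
Let $x_0\ge\lambda_i$. By Lemma \ref{lem:queue}, arm $i$ holds a slot of queue $x$ while its clock advances by $b$. In that time the queue receives $b\nu_x$ patients. Taken alone, they give the arm information
\[
b\nu_x\,g\Big(\frac1{b+\sqrt b},\frac1{1+\sqrt b}\Big)=\frac{b\nu_x}{(1+\sqrt b)^2}=\frac{\nu_x}{\gamma_b}.
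\]
Since $g$ is non-decreasing and superadditive, the total information is at least the sum over queues.
\end{proof}

For a known schedule, we may use the single ladder $(\rho^{(b)},0)$ with weight $1/\rho^{(b)}$. Together with Lemma \ref{lem:low}, this gives, for every integer $b\ge1$,
\begin{equation}\label{eq:hind}
\sigma^2\rho\le V^*\le\sigma^2\gamma_b(\rho+b/w).
\end{equation}
Hence $V^*/(\sigma^2\rho)\to1$ uniformly as the size tends to infinity.

\section{Optimal allocation rules}\label{sec:opt}

We distinguish three cases, according to what is known when the trial is planned.
\begin{description}
\item[Case 1: Common end of recruitment.] The number of arms and their entry times are unknown, but all arms exit together.
\item[Case 2: Given scenarios for the load.] The windows are arbitrary. The protocol lists possible bounds on the load and a variance target for each.
\item[Case 3: No information about future arms.] The windows are arbitrary and the load is unknown.
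\end{description}

\subsection{Case 1: Common end of recruitment}

Here one set of $b$ slots suffices, again randomised $1:\dots:1:\sqrt b$. We fill it by the least-attained-service discipline of queueing theory. Let $z_i(t)\in[0,1]$ be the fraction of a slot held by arm $i$, and put $y_i(t)=\int_0^tz_i$. The open arms receive one slot each, in increasing order of $y_i$, until the slots run out. Tied arms share equally, and empty slots go to control. Tied arms remain tied, so the order of the $y_i$ is preserved and there are finitely many periods.

\begin{theorem}\label{thm:common}
On every schedule with a common exit time, this rule has $V\le\sigma^2\gamma_b\rho^{(2b-2)}$. For $m\ge1$ and $b=\lceil m^{2/3}\rceil$, it has $V\le(1+m^{-1/3})^4V^*$ on all such schedules of size at least $m$.
\end{theorem}

\begin{proof}
Let $N$ be the exit time. The last arm has the smallest final value $y=y_K(N)$. Fix $y'>y$ and call an open arm \emph{low} while $y_i(t)<y'$. Let $s$ be the earliest entry time such that at least $b$ arms are low throughout $[s,a_K)$, allowing $s=a_K$. At most $b-1$ arms that entered before $s$ are low at $s$, since otherwise the preceding entry time would also qualify. With $n=n([s,N))$, the slot time given to low arms during $[s,N)$ is therefore at most $(n+b-1)y'$.

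Low arms fill all slots whenever there are at least $b$ of them. At any other time in $[s,N)$, arm $K$ is open and holds a whole slot, so these times have total length at most $y$. The slot time given to low arms is thus at least $b(N-s)-(b-1)y$. Letting $y'\downarrow y$ gives
\[
y\ge\frac{b(N-s)}{n+2b-2}\ge\frac b{\rho^{(2b-2)}} .
\]
Since $g(zu,v)\ge z\,g(u,v)$ for $z\in[0,1]$, every arm has information at least $y/(1+\sqrt b)^2$. This proves the first claim. The second follows from \eqref{eq:bench}, because $\gamma_b\le(1+m^{-1/3})^2$ and $(2b-5)_+\le2m^{2/3}$.
\end{proof}

\subsection{Case 2: Given scenarios for the load}

Let $0<\rho_1<\dots<\rho_J$ be loads and $0<v_1\le\dots\le v_J$ be variance targets. We seek one rule that achieves $V\le v_k$ whenever the schedule turns out to have load at most $\rho_k$, for every $k$. Put $L_k=\sigma^2/v_k$, $L_{J+1}=0$ and $\rho_0=0$.

For times $0=t_0\le t_1\le\dots\le t_J=1$, define $F_0=0$ and
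\begin{equation}\label{eq:F}
F_j(t)=\min_{0\le l<j}\{F_l(t)+\rho_j(t-t_l)\},\qquad t\ge t_j .
\end{equation}
Equivalently, $F_j(t)$ is the minimum of $\sum_{l<r}\rho_{k_l}(t-t_{k_{l+1}})$ over all \emph{chains} of integers $j=k_0>k_1>\dots>k_r=0$. Set
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{0=t_0\le\dots\le t_J=1}\ \sum_{k=1}^J(L_k-L_{k+1})F_k(t_k).
\end{equation}
This is a linear program with $O(J^2)$ variables: treat the $t_k$ and the $F_j(t_k)$, $j\le k$, as unknowns, and replace each minimum in \eqref{eq:F} by the corresponding inequalities.

\begin{theorem}\label{thm:scen}
Say that a rule \emph{attains $c$ for windows of length $w_0$} if, for every $k$, it has $V\le cv_k$ on all schedules with $\rho\le\rho_k$ and $w\ge w_0$.
\begin{enumerate}
\item[(a)] No rule attains any $c<\Lambda$, however large $w_0$ is.
\item[(b)] For every integer $b\ge1$ and every $w_0>0$, a finite mixture of queues attains $c=\gamma_b\{1+b/(w_0\rho_1)\}\Lambda$.
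\end{enumerate}
In particular, the infimum of the attainable values of $c$ tends to $\Lambda$ as $w_0\to\infty$.
\end{theorem}

For part (a), we need a single schedule in which $F_k(t_k)$ arms, suitably scaled, have exited by time $t_k$, simultaneously for all $k$. The next lemma makes this possible. Its proof is a lattice argument of the kind developed by Topkis \cite{topkis}.

\begin{lemma}\label{lem:super}
For $j\ge1$, the difference $F_j(t)-F_{j-1}(t)$ is non-negative and non-decreasing on $t\ge t_j$.
\end{lemma}

\begin{proof}
In the minimum over chains, we may allow all non-increasing sequences $A=(A_0,A_1,\dots)$ with the given first term that are eventually zero. Indeed, repeating an index $k$ only adds the term $\rho_k(t-t_k)\ge0$. The cost of such a sequence is
\[
c_t(A)=t\,\|A\|-\sum_l\rho_{A_l}t_{A_{l+1}},\qquad\text{where }\|A\|=\sum_l\rho_{A_l}.
\]
Replacing the first term $j$ of an optimal chain by $j-1$ does not increase its cost. Hence $F_{j-1}(t)\le F_j(t)$.

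Now let $t<t'$. Choose $A$ optimal for $F_{j-1}(t)$ and $B$ optimal for $F_j(t')$. Their termwise minimum $A\wedge B$ starts at $j-1$, and their termwise maximum $A\vee B$ starts at $j$. We have $\|A\wedge B\|+\|A\vee B\|=\|A\|+\|B\|$. As $\rho_k$ and $t_k$ are both non-decreasing in $k$, the rearrangement inequality, applied for each $l$, gives
\[
c_t(A\wedge B)+c_t(A\vee B)\le c_t(A)+c_t(B).
\]
Adding $(t'-t)\|A\wedge B\|\le(t'-t)\|B\|$, we obtain
\[
F_{j-1}(t')+F_j(t)\le c_{t'}(A\wedge B)+c_t(A\vee B)\le c_t(A)+c_{t'}(B)=F_{j-1}(t)+F_j(t').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scen}]
(a) Suppose a rule attains $c$. Fix $0=t_0<t_1<\dots<t_J=1$ and put $D_k=F_k(t_k)$, with $D_0=0$. Define $\mu_{jk}$, for $1\le j\le k\le J$, by
\[
\sum_{l=j}^k\mu_{jl}=F_j(t_k)-F_{j-1}(t_k).
\]
These numbers are non-negative by Lemma \ref{lem:super}, and $\sum_{j\le l\le k}\mu_{jl}=D_k$.

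For a large integer $M$, take $\lfloor M\mu_{jk}\rfloor$ arms with window $[Mt_{j-1},Mt_k)$ for each $j\le k$. Let $\mathcal S_q^M$ be the schedule formed by the arms with $j\le q$. It is non-empty for large $M$, as $\mu_{11}=\rho_1t_1$, and its shortest window tends to infinity with $M$.

To compute the load of $\mathcal S_q^M$, it suffices to consider intervals $[Mt_l,Mt_k)$ with $l<q'=\min(q,k)$. By telescoping and \eqref{eq:F}, the number of its windows in such an interval is at most
\[
M\{F_{q'}(t_k)-F_l(t_k)\}\le\rho_{q'}M(t_k-t_l).
\]
Thus $\mathcal S_q^M$ has load at most $\rho_q$.

For large $M$, the rule therefore has $V\le cv_k$ on $\mathcal S_k^M$. By Lemma \ref{lem:low}, it gives every arm of that schedule at least $L_k/c$ patients. Before time $Mt_k$, the rule cannot distinguish $\mathcal S_k^M$ from $\mathcal S_J^M$. So in $\mathcal S_J^M$, too, every arm that exits at $Mt_k$ receives at least $L_k/c$ patients. There are at least $M(D_k-D_{k-1})-J$ such arms, and at most $M$ patients in total. Summing over $k$ and letting $M\to\infty$ gives
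\[
c\ge\sum_kL_k(D_k-D_{k-1})=\sum_k(L_k-L_{k+1})F_k(t_k).
\]
The right side is continuous in $(t_k)$, so $c\ge\Lambda$.

(b) Identify each chain $k=k_0>\dots>k_r=0$ with the ladder $x=(\rho_{k_0},\dots,\rho_{k_r})$. Its speed is constant on each interval $(\rho_{j-1},\rho_j]$ and vanishes above $\rho_k$. With $\pi_j=t_j-t_{j-1}$,
\[
\sum_{j=1}^J\pi_jf_x(\rho_j)=\sum_{l<r}\rho_{k_l}(t_k-t_{k_{l+1}}).
\]
The minimum of this expression over the chains starting at $k$ is $F_k(t_k)$. Let $\nu$ range over the non-negative weights that give these chains total weight $L_k-L_{k+1}$, for each $k$. Let $\pi$ range over probability vectors. By the minimax theorem for a bilinear function on compact convex sets,
\begin{equation}\label{eq:dual}
\Lambda=\max_\pi\min_\nu\sum_{j,x}\pi_j\nu_xf_x(\rho_j)=\min_\nu\max_j\sum_x\nu_xf_x(\rho_j).
\end{equation}
For an optimal $\nu$, the weights $\nu_x/\Lambda$ satisfy \eqref{eq:cap}. By Proposition \ref{prop:mix}, an arm with $\lambda_i\le\rho_k$ then has information at least $L_k/(\gamma_b\Lambda)$, and so variance at most $\gamma_b\Lambda v_k$.

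Finally, apply this construction to the loads $\alpha\rho_k$, where $\alpha=1+b/(w_0\rho_1)$. This multiplies $\Lambda$ by $\alpha$. If $\rho\le\rho_k$ and $w\ge w_0$, every arm has $\lambda_i\le\rho+b/w\le\alpha\rho_k$, which proves (b).
\end{proof}

The targets $v_k=\sigma^2\rho_k$ correspond to comparison with the optimum in hindsight.

\begin{corollary}\label{cor:ratio}
Let $0<\rho_-<\rho_+$. Suppose a rule has $V\le cV^*$ on all schedules with $\rho_-\le\rho\le\rho_+$ and $w\ge w_0$. Then $c\ge\Lambda$ for every list $\rho_-\le\rho_1<\dots<\rho_J\le\rho_+$ with targets $v_k=\sigma^2\rho_k$.
\end{corollary}

\begin{proof}
Since $\Lambda$ is continuous in the list, we may assume $\rho_1>\rho_-$. Fix the times $t_k$ as in the proof of Theorem \ref{thm:scen}(a), and fix $\varepsilon>0$. The load of $\mathcal S_k^M$ lies between $\lfloor M\rho_1t_1\rfloor/(Mt_1)$ and $\rho_k$, so the hypothesis applies to it for large $M$. By \eqref{eq:hind}, it also has $V^*\le(1+\varepsilon)v_k$ for large $M$. That proof used only these schedules, so it gives $(1+\varepsilon)c\ge\Lambda$.
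\end{proof}

When the scenarios are not too far apart, the solution is explicit.

\begin{corollary}\label{cor:range}
Let $v_k=\sigma^2\rho_k$, and put $\delta_k=1-\rho_k/\rho_{k+1}$ for $k<J$. If $\sum_{k<J}\delta_k\le1$, then
\begin{equation}\label{eq:closed}
\Lambda=1+\sum_{k<J}\delta_k\rho_k/\rho_J .
\end{equation}
Moreover, fix $\rho_->0$ and $1<R\le e$. Over the schedules with $\rho_-\le\rho\le R\rho_-$ and $w\ge w_0$, the infimum over rules of the worst-case ratio $V/V^*$ tends to $2-1/R$ as $w_0\to\infty$.
\end{corollary}

\begin{proof}
Here $L_k-L_{k+1}=\delta_k/\rho_k$ for $k<J$. Take $t_k=\rho_k/\rho_J$. Induction on $j$ gives $F_j(t_k)=\rho_jt_k$ for $j\le k$, since the $l$th candidate in \eqref{eq:F} equals $\rho_jt_k+\rho_l(\rho_k-\rho_j)/\rho_J$. Substitution in \eqref{eq:Lambda} proves ``$\ge$'' in \eqref{eq:closed}.

For the reverse inequality, use the following weights in \eqref{eq:dual}. For each $k<J$, give weight $\delta_k/\rho_k$ to the ladder $(\rho_k,0)$ and weight $\delta_k/\rho_J$ to $(\rho_J,\rho_k,0)$. Give weight $(1-\sum_k\delta_k)/\rho_J$ to $(\rho_J,0)$. For every $j$,
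\[
\sum_x\nu_xf_x(\rho_j)=\sum_{j\le k<J}\delta_k+\sum_{k<J}\frac{\delta_k\rho_k}{\rho_J}+\sum_{k<j}\delta_k+1-\sum_{k<J}\delta_k,
\]
which is the right side of \eqref{eq:closed}.

For the last claim, take a geometric list from $\rho_-$ to $R\rho_-$ with ratio $\eta=R^{1/(J-1)}$. Then $\sum_k\delta_k\le\log R\le1$, and \eqref{eq:closed} gives $\Lambda=1+(1-1/R)/\eta$. This is a lower bound by Corollary \ref{cor:ratio}. Rounding a load up to the list increases it by at most the factor $\eta$. Since $V^*\ge\sigma^2\rho$, Theorem \ref{thm:scen} gives the limiting upper bound $\eta\Lambda$. Now let $J\to\infty$.
\end{proof}

\subsection{Case 3: No information about future arms}

For $m\ge1$, let
\[
P(m)=\inf_{\text{rules}}\ \sup\{V/V^*:\text{schedules of size at least }m\}.
\]
The supremum defining $P(1)$ is over all schedules.

\begin{theorem}\label{thm:kappa}
For every $c>\kappa$ and every integer $b\ge1$, there is a rule such that every arm of every schedule satisfies
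\begin{equation}\label{eq:local}
\Var(\hat\theta_i)\le c\,\gamma_b\,\sigma^2\lambda_i .
\end{equation}
Furthermore, for every $m\ge1$,
\[
\kappa\le P(m)\le\kappa\,\min\{(1+m^{-1/3})^3,\ \gamma_3\}.
\]
In particular, $P(m)\to\kappa$ as $m\to\infty$, and $P(1)<5.89$.
\end{theorem}

The bound \eqref{eq:local} involves only the current load during the arm's own window. An arm that recruits in a quiet phase therefore receives a correspondingly better guarantee.

\begin{proof}
\emph{Upper bounds.} We first choose $h>0$ and integers $0=j_0<j_1<\cdots$, with $j_{l+1}=j_l+1$ for all $l$ from some $r$ on, such that
\[
C=(e^h-1)\sum_{l\ge0}j_{l+1}e^{-hj_l}\le c .
\]
To do so, take a sequence $(\xi_l)$ whose sum in \eqref{eq:kappa} is less than $c$, and put $j_l=\lceil\xi_l/h\rceil$ for $l\le r$. These integers are distinct for small $h$. As $h\to0$,
\[
C\to\sum_{l<r}\xi_{l+1}e^{-\xi_l}+\int_{\xi_r}^\infty\xi e^{-\xi}\,d\xi,
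\]
which is less than $c$ if $r$ is large.

For each $k\in\mathbb Z$, use the ladder and weight
\[
x^{(k)}_l=e^{h(k-j_l)},\qquad\nu_k=\frac{(e^h-1)e^{-hk}}{C}.
\]
Let $e^{h(q-1)}<\lambda\le e^{hq}$ with $q\in\mathbb Z$. The condition $x^{(k)}_{l+1}<\lambda\le x^{(k)}_0$ holds exactly for the $j_{l+1}$ values $k=q,\dots,q+j_{l+1}-1$. Hence
\[
\sum_k\nu_kf_{x^{(k)}}(\lambda)=\frac{e^h-1}{C}\sum_lj_{l+1}e^{-hj_l}=1,\qquad
\sum_{k\ge q}\nu_k=\frac{e^{-h(q-1)}}{C}\ge\frac1{c\lambda}.
\]

On a given schedule, $\lambda(t)$ takes finitely many values. For all sufficiently negative $k$, the clock never runs. If $e^{h(k-j_r)}\ge\max_t\lambda(t)$, the speed at each positive load that occurs is $\sum_{q'\le q}e^{hq'}$, which does not depend on $k$. There are thus only finitely many distinct clocks, and Proposition \ref{prop:mix} proves \eqref{eq:local}.

By $\lambda_i\le\rho^{(b)}$ and \eqref{eq:bench}, it follows that $P(m)\le\kappa\gamma_b\{1+(b-3)_+/m\}$. The choices $b=\lceil m^{2/3}\rceil$ and $b=3$ give the two upper bounds. Also, $\kappa\gamma_3<2.365\times2.489<5.89$.

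\emph{Lower bound.} Fix $h>0$ and $J\ge2$, and take $\rho_k=e^{hk}$, $L_k=e^{-hk}$ and $t_k=k/J$. Schedules with $\rho\ge\rho_1$ and $w\ge m/\rho_1$ have size at least $m$, so Corollary \ref{cor:ratio} gives $P(m)\ge\Lambda$.

For a chain $k=k_0>\dots>k_r=0$, put $\xi_l=h(k-k_l)$. Its cost at time $t_k$ is
\[
\frac{e^{hk}}{hJ}\sum_{l<r}\xi_{l+1}e^{-\xi_l}.
\]
Continuing the sequence from $\xi_r=hk$ in steps of one makes it admissible in \eqref{eq:kappa}. This adds $\varepsilon_k=\sum_{l\ge0}(hk+l+1)e^{-hk-l}$ to the sum, and $\varepsilon_k\to0$ as $k\to\infty$. Hence $F_k(t_k)\ge e^{hk}(\kappa-\varepsilon_k)/(hJ)$. Since $F_k(t_k)\ge0$ and $L_k-L_{k+1}\ge e^{-hk}(1-e^{-h})$,
\[
P(m)\ge\frac{1-e^{-h}}{h}\cdot\frac1J\sum_{k=1}^J(\kappa-\varepsilon_k).
\]
Let $J\to\infty$ and then $h\to0$.
\end{proof}

\section{Examples and comparison with standard rules}\label{sec:ex}

We first show that knowledge of the future already matters with three arms. Use concurrent controls, and let two arms have windows $[0,N)$ and $[0,2N)$. If no further arm comes, then $V^*=4\sigma^2/N$. Attaining this value requires the first $N$ patients to be split equally between arm 1 and control. Suppose this is done, and a third arm then arrives with window $[N,2N)$. The best remaining value is $(1+\sqrt2)^2\sigma^2/N\approx5.83\,\sigma^2/N$. With foresight, one could give $3/7$ of the patients in each half to control, $3/7$ to the arm with the short window and $1/7$ to arm 2. This gives $V=14\sigma^2/(3N)\approx4.67\,\sigma^2/N$. No rule is optimal on both schedules.

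Next, suppose the planners expect the load $\rho_1$ but want protection against twice and four times that value, with targets $v_k=\sigma^2\rho_k$. Then $\delta_1=\delta_2=1/2$, and \eqref{eq:closed} gives $\Lambda=11/8$. In the limit of long windows, preparing for all three scenarios costs $37.5\%$ in variance, and no rule does better in all three. Table \ref{tab} shows the mixture from the proof of Corollary \ref{cor:range}.

\begin{table}[ht]
\centering
\caption{Optimal mixture for the loads $\rho_1$, $2\rho_1$ and $4\rho_1$. Ladders and the current load $\lambda$ are in units of $\rho_1$, and weights are in units of $1/\rho_1$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
&&\multicolumn{3}{c}{Proportion of patients given to the queue}\\
Ladder&Weight&$0<\lambda\le1$&$1<\lambda\le2$&$2<\lambda\le4$\\
\midrule
$(1,0)$&$4/11$&$4/11$&$0$&$0$\\
$(2,0)$&$2/11$&$4/11$&$4/11$&$0$\\
$(4,1,0)$&$1/11$&$1/11$&$5/11$&$5/11$\\
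$(4,2,0)$&$1/11$&$2/11$&$2/11$&$6/11$\\
\bottomrule
\end{tabular}
\end{table}

Finally, we consider three standard rules. With $k$ arms open, equal allocation uses $1:\dots:1:1$ and the square root of $k$ rule uses $1:\dots:1:\sqrt k$. The third rule, \emph{re-optimisation}, is a natural extension of the two-arm procedure of \cite{source} to many arms with a common exit time. At each entry, it chooses the constant allocation for the rest of the trial that would minimise $V$ if no further arm arrived, given the patients already recruited.

\begin{proposition}\label{prop:std}
Let $M$ and $N$ be positive integers. Suppose $M$ arms enter at each of the times $0,1,\dots,N-1$, and all exit at $N$. This schedule has size $M$.
\begin{enumerate}
\item[(a)] Equal allocation and the square root of $k$ rule have $V/V^*\ge N/4$.
\item[(b)] With concurrent controls only, re-optimisation has $V/V^*>(\log Q)/8$ if $N=2Q^{2Q}$ for an integer $Q\ge2$.
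\end{enumerate}
\end{proposition}

The proof is in the Supplementary Material. Rescaling time changes neither the ratios nor the size, so a time unit may stand for any number of patients. All three rules thus have unbounded ratios, even for evenly spaced entries in arbitrarily large platforms, although our bound for re-optimisation grows very slowly. On the same schedules, Theorem \ref{thm:common} gives a ratio of at most $(1+M^{-1/3})^4$ for every $N$.

\section{Discussion}\label{sec:disc}

We determined the worst-case cost of allocating patients without knowing the future arms, in the limit of large platforms. In that limit, the whole cost comes from not knowing one number, the load. If the load is known, Theorem \ref{thm:scen} with $J=1$ shows that knowledge of the individual entry times adds nothing. If it is known to within a factor $R\le e$, the variance ratio is $2-1/R$. If it is unknown, the ratio is $\kappa$, which corresponds to a factor of about $1.54$ in the standard error. Mixtures of rolling multi-arm trials approach these values using concurrent controls alone, and non-concurrent controls do not lower them.

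The upper bounds hold at every size, but we have shown them to be sharp only in the limit. We have not determined $P(m)$ for finite $m$, and our bound converges slowly: it is about $3.15$ at $m=1000$. If at most $k$ arms are ever open together, the square root of $k$ rule has $V\le\sigma^2(1+\sqrt k)^2/w$, while $V^*\ge4\sigma^2/w$. Its ratio is then at most $(1+\sqrt k)^2/4$, which is smaller than our general bound of $5.89$ for $k\le14$. The results therefore describe the limits of allocation in growing platforms, and they do not establish that the new rules are preferable in small ones.

The assumption that exit times are announced cannot be dropped. Suppose $K$ arms enter at time $0$, the arm with the fewest patients leaves without notice at time $1$, and the others stay until time $K$. Then $V\ge K\sigma^2$, whereas $V^*=4\sigma^2$. We have also assumed a common variance, a common precision criterion for all arms and a schedule that does not depend on the outcomes. The rounding of sample sizes is ignored, and it may matter when a rule creates many short periods.

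The lower bound $\kappa$ allows the load to grow over many orders of magnitude and allows later arms to leave before earlier ones. It remains open to find the exact constant when arms must leave in order of entry, or when all windows have the same length.

\section*{Supplementary Material: proof of Proposition \ref{prop:std}}

The schedule has $w=1$ and $\rho=M$. Running one multi-arm trial with $M$ treatments in each unit interval gives $V=\sigma^2(1+\sqrt M)^2$. Hence $V^*\le4M\sigma^2$.

(a) Under either rule, an arm that enters at $N-1$ receives at most $1/(MN)$ patients. By Lemma \ref{lem:low}, $V\ge MN\sigma^2$.

(b) Index the entry times by the remaining time $r=N,\dots,1$. Let $Y_i(r)$ be the information that arm $i$ has collected by then. Let $\ell_r>0$ be the smallest final information, among the arms that have entered, under the plan made at that time. The last plan is carried out in full, so $V=\sigma^2/\ell_1$. We use three facts.

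First, the plan adds exactly $(\ell_r-Y_i(r))_+$ to the information of arm $i$. Otherwise, a few of its patients could be shared among the other experimental arms. This would raise the minimum, because the control proportion is positive. Information is at most the sample size, so
\begin{equation}\label{eq:gap}
\sum_i(\ell_r-Y_i(r))_+\le r .
\end{equation}

Second, $\ell_{r-1}\le\ell_r$. Follow plan $r$ for one time unit and plan $r-1$ afterwards, giving the patients of the newest arms to control. Every older arm then reaches at least $\ell_{r-1}$. By superadditivity, the same is true of the time average of this allocation, which was a candidate for plan $r$.

Third, if arm $i$ entered with remaining time $s\ge r$, then $Y_i(r)\le\ell_s(1-r/s)$. This follows by downward induction from $Y_i(s)=0$. Indeed, $Y_i(r-1)=Y_i(r)+(\ell_r-Y_i(r))_+/r$ and $\ell_r\le\ell_s$, so
\[
\ell_s-Y_i(r-1)\ge(1-1/r)(\ell_s-Y_i(r)).
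\]

Now let $Qr\le N$, and retain in \eqref{eq:gap} only the arms with $r\le s<Qr$. We obtain
\[
\frac rM\ge\sum_{s=r}^{Qr-1}\Big(\ell_r-\ell_s+\frac{r\ell_s}{s}\Big)\ge-Qr(\ell_{Qr}-\ell_r)+r\ell_r\log Q .
\]
That is, $M(\ell_{Qr}-\ell_r)\ge(M\ell_r\log Q-1)/Q$.

Suppose $M\ell_1\log Q\ge2$. Then each multiplication of $r$ by $Q$ increases $M\ell_r$ by at least $1/Q$, so $M\ell_r>2$ at $r=Q^{2Q}=N/2$. But by that time more than $MN/2$ arms have entered, and they share at most $N$ patients, so $M\ell_r<2$. This contradiction shows that $V>\sigma^2M(\log Q)/2$, and hence $V/V^*>(\log Q)/8$. \qed

\end{document}
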